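# Preservation of Glivenko-Cantelli Classes by a Sorting Argument

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** We give an elementary proof of the preservation theorem of van der Vaart and Wellner (2000): if $\mathcal F_1,\dots,\mathcal F_k$ are $P$-Glivenko-Cantelli classes with bounded means and $\varphi:R^k\to R$ is continuous, then $\varphi(\mathcal F_1,\dots,\mathcal F_k)$ is $P$-Glivenko-Cantelli whenever it has an integrable envelope. No supremum is assumed to be measurable. The key step sorts measurable bounds for Rademacher sums. It replaces random entropy, separable versions, and the characterization theorems for Glivenko-Cantelli classes. The same argument shows that the uniform Glivenko-Cantelli property of uniformly bounded classes is preserved, without a Suslin hypothesis. An example shows that the condition on the means, which is implicit in the original proof, cannot be omitted.

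## 1. Glivenko-Cantelli Classes and Rademacher Sums.

Throughout, a *class* is a nonempty set of measurable real functions on a probability space $(\mathcal X,\mathcal A,P)$. The variables $X_1,X_2,\dots$ are the coordinates of $(\mathcal X^\infty,\mathcal A^\infty,P^\infty)$, and $\mathbb P_n$ is the empirical measure of the first $n$ of them. For $\mathcal F\subset\mathcal L_1(P)$ put

$$\|P\|_{\mathcal F}=\sup_{f\in\mathcal F}|Pf|,\qquad \|\mathbb P_n-P\|_{\mathcal F}=\sup_{f\in\mathcal F}|\mathbb P_nf-Pf|.$$

The class has *bounded means* if $\|P\|_{\mathcal F}<\infty$. This holds in particular if it has an integrable *envelope*, that is, an $F\in\mathcal L_1(P)$ with $|f|\le F$ for all $f\in\mathcal F$.

Write $T^*$ for the measurable cover of a map $T$: a measurable majorant of $T$ that is almost surely below every other measurable majorant. The class $\mathcal F$ is *weak Glivenko-Cantelli* if $\|\mathbb P_n-P\|_{\mathcal F}^*\to0$ in probability, and *strong Glivenko-Cantelli* if the convergence is almost sure. The cover can be taken to depend on $X_1,\dots,X_n$ only; see van der Vaart and Wellner (1996), Sections 1.2 and 1.9. Thus for a weak Glivenko-Cantelli class there are measurable $Z_n:\mathcal X^n\to[0,\infty]$ such that $Z_n/n\to0$ in probability and

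$$\Big|\sum_{i=1}^n\big(f(x_i)-Pf\big)\Big|\le Z_n(x)\qquad\text{for all } f\in\mathcal F,\ x\in\mathcal X^n. \tag{1}$$

We work with a symmetrized form of (1). Call a class $\mathcal F$ *balanced* if there are measurable $U_n:\{-1,1\}^n\times\mathcal X^n\to[0,\infty]$ such that $U_n/n\to0$ in probability and

$$\sum_{i=1}^n\epsilon_if(x_i)\le U_n(\epsilon,x)\qquad\text{for all } f\in\mathcal F,\ \epsilon\in\{-1,1\}^n,\ x\in\mathcal X^n. \tag{2}$$

Here probability refers to the product of the uniform law on $\{-1,1\}^n$ and $P^n$. A subclass of a balanced class is balanced.

The standard tool for such sums is the contraction principle (Ledoux and Talagrand (1991), Theorem 4.12). The following special case motivates our argument, but is not used in it.

**Theorem 1.** (Ledoux and Talagrand, 1989, 1991). If $T\subset R^n$ is nonempty and bounded, and $\epsilon$ is uniform on $\{-1,1\}^n$, then

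$$E\sup_{t\in T}\sum_{i=1}^n\epsilon_i|t_i|\le E\sup_{t\in T}\sum_{i=1}^n\epsilon_it_i .$$

For suitably measurable classes, one applies this inequality for fixed data and then integrates. For general classes that step is not available, because Fubini's theorem holds for outer expectations only as an inequality. Lemma 1 below avoids the problem by rearranging the measurable bounds $U_n$ themselves.

## 2. Continuous Functions of Glivenko-Cantelli Classes.

For $\varphi:R^k\to R$ and $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_k$, write $\varphi(\mathcal F)=\varphi(\mathcal F_1,\dots,\mathcal F_k)$ for the class of all functions $\varphi(f)=\varphi(f_1,\dots,f_k)$ with $f\in\mathcal F$. The result to be reproved is Theorem 3 of van der Vaart and Wellner (2000).

**Theorem 2.** (van der Vaart and Wellner, 2000). Let $\mathcal F_1,\dots,\mathcal F_k$ be $P$-Glivenko-Cantelli classes with integrable envelopes, and let $\varphi:R^k\to R$ be continuous. If $\varphi(\mathcal F)$ has an integrable envelope, then it is $P$-Glivenko-Cantelli.

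The envelopes of the $\mathcal F_j$ are missing from the printed statement, but are assumed at the start of its proof. Section 4 shows that the statement is false without some condition of this kind. The version in Kosorok (2008), Section 9.3, assumes bounded means.

The original proof uses both directions of the random entropy criterion of Giné and Zinn (1984). It then removes the measurability conditions with the separable versions of Talagrand (1987a). That step requires total boundedness in $L_1(P)$, which is obtained from Dudley's (1998) preservation theorem for monotone $\varphi$. Dudley's theorem rests in turn on Talagrand's (1987b) characterization of Glivenko-Cantelli classes. An approach through stable sets, as in Fremlin (2003), Section 465, needs that characterization as well.

The earlier argument closest to ours is in Section 3 of Ben Yaacov (2009), which treats continuous combinations of $[0,1]$-valued Vapnik-Chervonenkis classes. He bounds support functions by maxima and minima to show that positive parts do not increase Gaussian mean width, and concludes by lattice approximation. His setting is distribution-free and involves no measurability questions. We follow the same plan. The contribution here is to carry out the comparison on measurable bounds, so that one short argument covers all classes.

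The proof uses only measurable covers, Fubini's theorem, dominated convergence, and the law of large numbers for real variables. It gives the following statement, which contains Theorem 2 whether "Glivenko-Cantelli" is read there as weak or as strong.

**Theorem 3.** Let $\mathcal F_1,\dots,\mathcal F_k$ be weak $P$-Glivenko-Cantelli classes with bounded means, and let $\varphi:R^k\to R$ be continuous. If $\mathcal H=\varphi(\mathcal F)$ has an integrable envelope $H$, then $\mathcal H$ is strong $P$-Glivenko-Cantelli.

**Proof.** We use Lemmas 1–4, which are proved below. Let $\mathcal V$ be the smallest vector space of functions on $R^k$ that contains the constants and the coordinates and is closed under absolute values. Each $\mathcal F_j$ is balanced by Lemma 2(a). Hence, by Lemma 1, $\psi(\mathcal F)$ is balanced for every $\psi\in\mathcal V$.

Fix $\eta>0$ and make three choices, in this order:

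- $N>0$ with $P(H-N)^+\le\eta$;
- by Lemma 2(b), $M<\infty$ and $A\in\mathcal A$ such that $P(A^c)\le\eta/N$ and every member of every $\mathcal F_j$ is bounded in absolute value by $M$ on $A$;
- by Lemma 4, $\psi\in\mathcal V$ with $|\varphi-\psi|\le\eta$ on $[-M,M]^k$.

Let $\tau(t)=(|t+N|-|t-N|)/2$ be truncation at $\pm N$. Then $\tau\circ\psi\in\mathcal V$, so the class $\mathcal G=(\tau\circ\psi)(\mathcal F)$ is balanced and uniformly bounded. By Lemma 3 it is strong Glivenko-Cantelli. For every $f\in\mathcal F$,

$$\begin{aligned}|\varphi(f)-\tau(\psi(f))|&\le|\varphi(f)-\tau(\varphi(f))|+|\tau(\varphi(f))-\tau(\psi(f))|\\&\le (H-N)^++\eta+2N1_{A^c}\equiv e,\end{aligned}$$

and $Pe\le4\eta$. Therefore

$$\|\mathbb P_n-P\|_{\mathcal H}\le\|\mathbb P_n-P\|_{\mathcal G}^*+\mathbb P_ne+Pe .$$

The right side is measurable and tends almost surely to $2Pe\le8\eta$. Letting $\eta\downarrow0$ along a sequence completes the proof. □

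The first lemma contains the main idea.

**Lemma 1.** If $\mathcal F$ and $\mathcal G$ are balanced classes and $c\in R$, then $\{c\}$, $c\mathcal F$, $\mathcal F+\mathcal G$ and $|\mathcal F|=\{|f|:f\in\mathcal F\}$ are balanced.

**Proof.** Let $U_n$ and $V_n$ be bounds as in (2) for $\mathcal F$ and $\mathcal G$. For $\{c\}$ use $|c\sum_i\epsilon_i|$. For $c\mathcal F$ with $c\ne0$ use $|c|\,U_n(\operatorname{sign}(c)\epsilon,x)$. For $\mathcal F+\mathcal G$ use $U_n+V_n$.

For $|\mathcal F|$, observe that

$$a+t\le u,\quad a-t\le v\qquad\Longrightarrow\qquad a+|t|\le u\vee v,\quad a-|t|\le u\wedge v. \tag{3}$$

Put $U^0=U_n$. For $j=1,\dots,n$, group the sign vectors into pairs $\epsilon^+,\epsilon^-$ that differ only in coordinate $j$, with $\epsilon_j^\pm=\pm1$, and sort the two values on each pair:

$$\begin{aligned}U^j(\epsilon^+,x)&=U^{j-1}(\epsilon^+,x)\vee U^{j-1}(\epsilon^-,x),\\ U^j(\epsilon^-,x)&=U^{j-1}(\epsilon^+,x)\wedge U^{j-1}(\epsilon^-,x).\end{aligned}$$

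Then, for all $f$, $\epsilon$ and $x$,

$$\sum_{i\le j}\epsilon_i|f(x_i)|+\sum_{i>j}\epsilon_if(x_i)\le U^j(\epsilon,x).$$

Indeed, the case $j=0$ is (2). The step from $j-1$ to $j$ is (3), with $t=f(x_j)$ and with $a$ the sum of the other $n-1$ terms.

Thus $U^n$ satisfies (2) for $|\mathcal F|$. It is measurable, being built from finitely many maxima and minima. For each $x$, its $2^n$ values are a permutation of those of $U_n(\cdot,x)$. So $U^n$ has the same distribution as $U_n$, and $|\mathcal F|$ is balanced. □

**Remark:** Sorting one coordinate at a time is the familiar compression on the discrete cube; compare Kleitman (1966). As we recall it, the comparison for absolute values in Ledoux and Talagrand (1989) also proceeds by matching sign vectors. We claim no novelty for such a comparison at fixed $x$.

The next two lemmas are versions of the usual desymmetrization and symmetrization arguments (van der Vaart and Wellner (1996), Section 2.3). The second ends with the standard blocking argument for subadditive processes.

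**Lemma 2.** Let $\mathcal F$ be weak Glivenko-Cantelli with $C=\|P\|_{\mathcal F}<\infty$. Then:

(a) $\mathcal F$ is balanced.

(b) For each $\eta>0$ there are $M<\infty$ and $A\in\mathcal A$ such that $P(A^c)\le\eta$ and $|f|\le M$ on $A$ for all $f\in\mathcal F$.

**Proof.** Take $Z_n$ as in (1), and put $Z_0=0$.

(a) Let $x^+$ and $x^-$ be the subvectors of $x$ on which $\epsilon_i=1$ and $\epsilon_i=-1$, of lengths $S$ and $n-S$. Then (2) holds with

$$U_n(\epsilon,x)=Z_S(x^+)+Z_{n-S}(x^-)+C\Big|\sum_{i=1}^n\epsilon_i\Big| .$$

Given $\epsilon$, the vector $x^+$ has law $P^S$. Hence for $\delta>0$,

$$\Pr\big(Z_S(x^+)>\delta n\big)\le\Pr(S<n/3)+\sup_{m\ge n/3}P^m(Z_m>\delta m)\to0. \tag{4}$$

The second term of $U_n$ has the same law as the first. The third is $o(n)$ in probability by the law of large numbers.

(b) Subtracting two consecutive sums in (1) gives, for all $f$ and $x$,

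$$|f(x_n)-Pf|\le Z_n(x_1,\dots,x_n)+Z_{n-1}(x_1,\dots,x_{n-1}).$$

Fix $n$ so large that the right side is at most $n$ on a set of $P^n$-measure greater than $1-\eta$. By Fubini's theorem, for some fixed $(x_1,\dots,x_{n-1})$ the section $A$ of this set has $P(A)>1-\eta$. Take $M=n+C$. □

**Lemma 3.** A uniformly bounded balanced class $\mathcal G$ is strong Glivenko-Cantelli.

**Proof.** Let $B>0$ satisfy $|g|\le B$ for all $g\in\mathcal G$, and let $\eta>0$. By (2),

$$\Big|\sum_{i=1}^m\epsilon_ig(x_i)\Big|\le u_m(\epsilon,x)\equiv\big(U_m(\epsilon,x)+U_m(-\epsilon,x)\big)\wedge mB .$$

The variables $u_m/m$ are bounded by $B$ and tend to zero in probability. So we can fix $m$ with $Eu_m\le\eta m$, and then fix a sign vector $\epsilon$ for which $u=u_m(\epsilon,\cdot)$ satisfies $P^mu\le\eta m$.

For $x,y\in\mathcal X^m$, put $(z_i,w_i)=(x_i,y_i)$ if $\epsilon_i=1$, and $(z_i,w_i)=(y_i,x_i)$ otherwise. Then

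$$\Big|\sum_{i=1}^m\big(g(x_i)-g(y_i)\big)\Big|=\Big|\sum_{i=1}^m\epsilon_ig(z_i)-\sum_{i=1}^m\epsilon_ig(w_i)\Big|\le u(z)+u(w).$$

Integrating over $y$, for each fixed $g$ and $x$, gives

$$\Big|\sum_{i=1}^m\big(g(x_i)-Pg\big)\Big|\le mW(x),\qquad W(x)\equiv\frac1m\int\big(u(z)+u(w)\big)\,dP^m(y).$$

The function $W$ is measurable, does not depend on $g$, and takes values in $[0,2B]$. When $(x,y)$ has law $P^{2m}$, both $z$ and $w$ have law $P^m$. Hence $P^mW\le2\eta$.

For $n\ge m$, cut the sample into $q=\lfloor n/m\rfloor$ blocks of length $m$ and fewer than $m$ remaining points. This gives

$$\|\mathbb P_n-P\|_{\mathcal G}\le\frac1q\sum_{l=1}^qW(X_{(l-1)m+1},\dots,X_{lm})+\frac{2mB}{n}. \tag{5}$$

The right side is measurable. By the strong law of large numbers it tends almost surely to $P^mW\le2\eta$. Let $\eta\downarrow0$ along a sequence. □

The last lemma is a case of the lattice form of the Stone-Weierstrass theorem. We include the well-known direct construction.

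**Lemma 4.** A continuous function $\varphi$ on $K=[-M,M]^k$ is a uniform limit on $K$ of members of $\mathcal V$.

**Proof.** Let $\eta>0$ and write $\|s\|=\sum_j|s_j|$. Since $\varphi$ is bounded and uniformly continuous on $K$, there is an $L>0$ such that $|\varphi(s)-\varphi(t)|\le\eta+L\|s-t\|$ for all $s,t\in K$. Take a finite $(\eta/L)$-net $T\subset K$ and set

$$\psi(s)=\min_{t\in T}\{\varphi(t)+L\|s-t\|\}.$$

Then $\psi\in\mathcal V$, because $a\wedge b=(a+b-|a-b|)/2$. For $s\in K$, every term in the minimum is at least $\varphi(s)-\eta$, and a term with $\|s-t\|\le\eta/L$ is at most $\varphi(s)+3\eta$. □

## 3. Continuous Functions of Uniform Glivenko-Cantelli Classes.

Now let $P$ range over all probability measures on $(\mathcal X,\mathcal A)$, and write $\Pr_P^*$ for outer probability under $P^\infty$. A uniformly bounded class $\mathcal F$ is *strong uniform Glivenko-Cantelli* if, for each $\delta>0$,

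$$\sup_P{\Pr}_P^*\Big(\sup_{r\ge n}\|\mathbb P_r-P\|_{\mathcal F}>\delta\Big)\to0\qquad\text{as } n\to\infty .$$

Theorem 6 of van der Vaart and Wellner (2000) gives the next result for image admissible Suslin classes, using the entropy criterion of Dudley, Giné, and Zinn (1991). The argument of Section 2 needs neither that hypothesis nor that criterion.

**Theorem 4.** If $\mathcal F_1,\dots,\mathcal F_k$ are uniformly bounded strong uniform Glivenko-Cantelli classes and $\varphi:R^k\to R$ is continuous, then $\mathcal H=\varphi(\mathcal F_1,\dots,\mathcal F_k)$ is strong uniform Glivenko-Cantelli.

**Proof.** Let $M$ be a common bound for the classes, and let $\eta>0$. By Lemma 4, choose $\psi\in\mathcal V$ within $\eta$ of $\varphi$ on $[-M,M]^k$. The class $\mathcal G=\psi(\mathcal F_1,\dots,\mathcal F_k)$ is bounded by some $B>0$, and for every $P$,

$$\|\mathbb P_n-P\|_{\mathcal H}\le\|\mathbb P_n-P\|_{\mathcal G}+2\eta.$$

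For each $P$ and each $\mathcal F_j$, take $Z_n$ in (1) to be the measurable cover under $P^n$. Since $\Pr^*(T>\delta)=\Pr(T^*>\delta)$ for any map $T$, we have $Z_n/n\to0$ in probability uniformly in $P$. By (4), the same holds for $U_n/n$ in Lemma 2(a). Each construction in Lemma 1 preserves this uniformity, and $\psi$ is built by finitely many operations that do not depend on $P$.

Consequently, in the proof of Lemma 3 for $\mathcal G$, a single $m$ serves for all $P$. Thus (5) holds with a function $W$ that may depend on $P$, but always has values in $[0,2B]$ and mean at most $2\eta$.

By Hoeffding's (1963) inequality, an average of $q$ independent variables with values in $[0,2B]$ exceeds its mean by $\eta$ or more with probability at most $\exp(-q\eta^2/(2B^2))$. So for $n\ge m$ with $2mB/n\le\eta$,

$$\sup_P{\Pr}_P^*\Big(\sup_{r\ge n}\|\mathbb P_r-P\|_{\mathcal H}>6\eta\Big)\le\sum_{q\ge\lfloor n/m\rfloor}\exp\Big(-\frac{q\eta^2}{2B^2}\Big).$$

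The right side tends to zero as $n\to\infty$. □

## 4. Example: a class with unbounded means.

Adding constants to the members of a class does not change $\|\mathbb P_n-P\|_{\mathcal F}$, but it can change $\varphi(\mathcal F)$ drastically. This is why Theorem 3 needs its condition on the means, even for $k=1$, a countable class, and a bounded $\varphi$.

**Example 1.** Let $P$ be uniform on $[0,1]$, and let $\mathcal F$ consist of the functions $f_l(x)=x+2l$, $l=1,2,\dots$. Then $\|\mathbb P_n-P\|_{\mathcal F}=|\bar X_n-1/2|$, so $\mathcal F$ is strong Glivenko-Cantelli.

Let $g_1,g_2,\dots$ be uniformly dense in the set of continuous maps from $[0,1]$ to $[0,1]$. Define $\varphi(t)=g_l(t-2l)$ on $[2l,2l+1]$, interpolate linearly between these intervals, and put $\varphi(t)=g_1(0)$ for $t<2$. Then $\varphi$ is continuous, and $\varphi(\mathcal F)=\{g_l:l\ge1\}$ has envelope $1$.

For any sample there are continuous maps $g:[0,1]\to[0,1]$ that equal $1$ at the sample points and have $Pg$ arbitrarily small. By density, $\|\mathbb P_n-P\|_{\varphi(\mathcal F)}=1$ for every $n$. Hence $\varphi(\mathcal F)$ is not even weak Glivenko-Cantelli.
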